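# Two-Sided State-Space Bounds for Finite-Horizon Quadratic-Exponential Functionals of Linear Quantum Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper is concerned with the finite-horizon quadratic-exponential functional (QEF) of an open quantum harmonic oscillator with $n$ system variables and vacuum input fields. For a stable oscillator in its invariant Gaussian state, Vladimirov, Petersen and James approximated the QEF by truncating a quantum Karhunen-Loeve (QKL) expansion. We replace this truncation with formulas involving matrix exponentials of order $2nN$ and an $n$-dimensional Gaussian integral. They require no eigenfunctions, stability or Gaussian initial state. Even and odd $N$ give nested lower and upper bounds. If the QEF stays finite under a small increase in risk sensitivity, the error is at most $\exp(-(2+o(1))N\ln N)$. In contrast, we show that the error of the $M$-term QKL truncation of a finite QEF is of exact order $1/M$ whenever the noise enters the weighted variables directly. Within a specified class of determinantal schemes, the order $N$ needed for a given worst-case accuracy is optimal up to a constant factor.

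## I. INTRODUCTION

The QEF is the mean of the exponential of an integral-of-quadratic function of the system variables. For open quantum harmonic oscillators (OQHOs), it controls tail probabilities [2] and worst-case mean square costs under state uncertainty [3]. Its classical counterpart is computed over a finite horizon from a single Riccati equation [4]. Noncommutativity obstructs this route in the quantum case.

Vladimirov, Petersen and James [1] approached the problem through the QKL expansion over the eigenfunctions of the invariant covariance kernel. Their Theorem 4 expresses the QEF of the $M$-term truncation through a determinant of order $3M$. It assumes stability, the invariant Gaussian state, and positivity and smallness conditions. Convergence as $M\to\infty$ is stated there without proof or rate, and the eigenvalue problem is left open.

Subsequent work used the eigenbasis of the commutator kernel [5]–[7]. When the commutator operator has no zero eigenvalues, this gives a randomised representation of the QEF in any state and a Fredholm determinant formula in Gaussian states [6], [7]. Both are infinite-dimensional. The infinite-horizon growth rate was obtained in the frequency domain in [8], and in state space in [9] by truncating an infinite cascade of linear systems. The latter result is the closest to ours. It concerns the growth rate in the invariant state, with a positive definite weight and a nondegenerate field coupling.

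The present paper treats the finite-horizon QEF in state space, for vacuum fields, and has three results.

- Theorem 1 gives nested lower and upper bounds for any OQHO, positive semi-definite weight and initial state. If the QEF is finite at a slightly larger risk sensitivity, it also determines their error up to a factor independent of $N$. Accuracy $\epsilon$ is then reached with $N=O(\ln\frac1\epsilon/\ln\ln\frac1\epsilon)$.
- Theorem 2 proves that the truncations of [1] converge whenever the QEF is finite, and finds the coefficient of $1/M$ in their error. When the noise enters the weighted variables directly, they need $M$ of order $1/\epsilon$.
- Theorem 3 shows that no scheme with the same determinantal structure and system-independent auxiliary matrices improves the worst-case order $N$ by more than a constant factor.

The main idea is to bracket the quadratic cost between other quadratic costs which commute with it and whose QEFs reduce to finite matrices. Several ingredients are known. The randomisation is taken from [6], [7], and initial moment-generating functions were used for non-Gaussian states at a single time in [10]. The brackets come from Lambert's continued fraction [11], whose tridiagonal matrix also occurs in Legendre expansions of the Lévy area [12], [13]. The reduction of semi-separable Fredholm determinants to finite ones is classical; see [14].

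Section II describes the systems. Section III introduces the commuting costs. Section IV supplies the continued fraction and determinant identities. Section V establishes the bounds. Section VI analyses the QKL truncation. Section VII discusses optimality, and Section VIII concludes.

## II. OSCILLATORS AND COST FUNCTIONALS

Consider an OQHO whose vector $X$ of $n$ self-adjoint system variables obeys the Weyl canonical commutation relations (CCRs) and a linear quantum stochastic differential equation [15]:
$$
[X,X^{\rm T}]=2i\Theta,\qquad {\rm d}X=AX\,{\rm d}t+B\,{\rm d}W,\qquad A\Theta+\Theta A^{\rm T}+BJB^{\rm T}=0. \tag{1}
$$
Here, $A$, $B$, $\Theta=-\Theta^{\rm T}$ are real and $\det\Theta\ne0$. The $m$-channel quantum Wiener process $W$ has the Ito matrix $\Omega:=I_m+iJ$, where $J:=\mathbf J\otimes I_{m/2}$ and $\mathbf J:=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$.

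The quantum expectation $\mathbf E$ is over the product of an arbitrary initial system state $\varpi$ and the vacuum field state. Classical expectation is denoted by $\mathbf M$. The initial moment-generating function is
$$
\chi(y):={\rm Tr}\big(\varpi\,{\rm e}^{y^{\rm T}X(0)}\big)\in(0,+\infty],\qquad y\in\mathbb R^n .
$$
Note that $\chi(y)+\chi(-y)\ge2$. For a horizon $T>0$ and a real symmetric matrix $\Pi\succeq0$, the QEF is
$$
\Xi:=\Xi(1),\qquad \Xi(\theta):=\mathbf E\,{\rm e}^{\theta Q},\qquad Q:=\int_0^TX(t)^{\rm T}\Pi X(t)\,{\rm d}t , \tag{2}
$$
with the value $+\infty$ allowed.

Put $C:=\sqrt{2\Pi}$. Define operators with values in $L^2([0,T],\mathbb C^n)$ by
$$
(\mathcal Oy)(t):=C{\rm e}^{tA}y,\qquad (\mathcal Vf)(s):=\int_0^s{\rm e}^{(s-t)A}f(t)\,{\rm d}t .
$$
For real $u\in L^2$, the solution of (1) gives
$$
Z(u):=\int_0^Tu^{\rm T}CX\,{\rm d}t=(\mathcal O^*u)^{\rm T}X(0)+\int_0^T(\mathcal V^*Cu)^{\rm T}B\,{\rm d}W .
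$$
The two summands commute and are independent. Hence
$$
[Z(u),Z(v)]=2\langle u,Lv\rangle,\qquad \mathbf E\,{\rm e}^{Z(u)}={\rm e}^{\frac12\langle u,P_0u\rangle}\chi(\mathcal O^*u), \tag{3}
$$
where the CCRs hold in Weyl form, and
$$
P_0:=C\mathcal VBB^{\rm T}\mathcal V^*C,\qquad L:=i\big(\mathcal O\Theta\mathcal O^*+C\mathcal VBJB^{\rm T}\mathcal V^*C\big). \tag{4}
$$
Both operators are self-adjoint, and they are of trace class because $\mathcal V$ is Hilbert-Schmidt. By (1), the kernel of $L$ is $iC{\rm e}^{(s-t)A}\Theta C$ for $s\ge t$. The Schur test therefore gives
$$
r:=\|L\|\le4\|\Pi\|\|\Theta\|\int_0^T\|{\rm e}^{tA}\|\,{\rm d}t .
$$

If $\varpi$ is zero-mean Gaussian with real covariance matrix $\Sigma$, then
$$
\mathbf E\,{\rm e}^{Z(u)}={\rm e}^{\frac12\langle u,Pu\rangle},\qquad P:=P_0+\mathcal O\Sigma\mathcal O^*\succeq\pm L. \tag{5}
$$
For Hurwitz $A$, the invariant state corresponds to $A\Sigma+\Sigma A^{\rm T}+BB^{\rm T}=0$.

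As usual, $Q$ is the self-adjoint operator associated with the closed quadratic form of the integral in (2). By Parseval's identity, this form is $\psi\mapsto\frac12\sum_j\|Z(e_j)\psi\|^2$ for any real orthonormal basis $(e_j)$ of $L^2$.

## III. A COMMUTING FAMILY OF QUADRATIC COSTS

The operator $iL$ is real, skew-adjoint and compact. Hence there is a real orthonormal basis consisting of vectors $w_j\in\ker L$ and pairs $u_k,v_k$, where each pair spans an invariant plane on which $L$ has eigenvalues $\pm\omega_k$, and $\langle u_k,Lv_k\rangle=i\omega_k$ with $\omega_k>0$. This basis will be needed only in proofs.

By (3), $a_k:=(Z(u_k)+iZ(v_k))/(2\sqrt{\omega_k})$ are annihilation operators of distinct modes. The number operators $\hat n_k:=a_k^\dagger a_k$ and the variables $Z(w_j)$ all commute strongly, and
$$
Q=\sum_k\omega_k(2\hat n_k+1)+\frac12\sum_jZ(w_j)^2 .
$$
Call an even continuous function $h:\mathbb R\to(0,\infty)$ *admissible* if $\|Lh(L)\|<1$. For such a function, define
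$$
Q_h:=\sum_k{\rm artanh}\big(\omega_kh(\omega_k)\big)(2\hat n_k+1)+\frac{h(0)}2\sum_jZ(w_j)^2. \tag{6}
$$
The choice $h(x)=\tanh(\theta x)/x$ gives $\theta Q$. In particular,
$$
Q=Q_g,\qquad g(x):=\frac{\tanh x}{x}.
$$

All the operators $Q_h$ are functions of one commuting family. Inequalities between their coefficients thus hold pointwise on the joint spectrum and survive exponentiation, although the exponential is not operator monotone. In every state,
$$
h_1\le h_2\quad\Longrightarrow\quad\mathbf E\,{\rm e}^{Q_{h_1}}\le\mathbf E\,{\rm e}^{Q_{h_2}} \tag{7}
$$
for admissible $h_1,h_2$.

The following lemma adapts the randomisation of [6], [7]. We include a proof because infinite values and a nontrivial $\ker L$ have to be covered.

**Lemma 1.** *Let $h$ be admissible, and let $\kappa:=\|P_0^{1/2}h(L)P_0^{1/2}\|$. If $\kappa\ge1$, then $\mathbf E\,{\rm e}^{Q_h}=+\infty$. If $\kappa<1$, then*
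$$
\mathbf E\,{\rm e}^{Q_h}=\sqrt{\frac{\det(I+Lh(L))}{\det(I-P_0h(L))}}\;\mathbf M\chi(y), \tag{8}
$$
*where $y$ is a classical zero-mean Gaussian vector with covariance matrix*
$$
G:=\mathcal O^*(h(L)^{-1}-P_0)^{-1}\mathcal O. \tag{9}
$$

*Proof.* Let $\pi_\ell$ project onto the span of the basis vectors with indices at most $\ell$, and let $Q_h^\ell$ be the corresponding part of (6). Put $t_k:=\omega_kh(\omega_k)$ and $c_\ell:=\prod_{k\le\ell}(1-t_k^2)^{1/2}$. Let $\zeta$ be a real zero-mean Gaussian vector with covariance $h(L)\pi_\ell$. We first show that, for every system-field vector $\psi$,
$$
\|{\rm e}^{Q_h^\ell/2}\psi\|^2=c_\ell\,\mathbf M\|{\rm e}^{Z(\zeta)/2}\psi\|^2, \tag{10}
$$
where a norm is infinite if $\psi$ is outside the relevant domain.

One mode contributes $za^\dagger+\bar za$ to $Z(\zeta)$, where $z$ is circular Gaussian with $\mathbf M|z|^2=2t$. For the coherent vectors $|\xi\rangle:={\rm e}^{\xi a^\dagger}|0\rangle$,
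$$
\mathbf M\langle\xi|{\rm e}^{za^\dagger+\bar za}|\xi'\rangle
=\mathbf M\,{\rm e}^{\frac12|z|^2+z\bar\xi+\bar z\xi'+\bar\xi\xi'}
=\frac1{1-t}\exp\Big(\frac{1+t}{1-t}\,\bar\xi\xi'\Big).
$$
Comparison of Taylor coefficients shows that the averaged matrix elements in the number basis are those of $(1-t^2)^{-1/2}{\rm e}^{(2\hat n+1){\rm artanh}\,t}$. Averaging over the coefficient of $Z(w_j)$ gives ${\rm e}^{h(0)Z(w_j)^2/2}$. In view of the Stone-von Neumann theorem, this proves (10) for vectors of bounded spectral support with respect to $\hat n_k$, $Z(w_k)$, $k\le\ell$.

For general $\psi$, put
$$
\psi_R:=\prod_{k\le\ell}\Big(1-\frac{\hat n_k}R\Big)_+\prod_{j\le\ell}\Big(1-\frac{|Z(w_j)|}R\Big)_+\psi .
$$
This is a Fejér average of $\psi$ over the unitary group generated by these operators. The right-hand side of (10) is invariant under this group, since the law of $\zeta$ is rotation invariant in each plane. It is also convex in $\psi$ and, by Fatou's lemma, lower semicontinuous. By Jensen's inequality, its value at $\psi_R$ does not exceed its value at $\psi$, and so converges to the latter as $R\to\infty$. The left-hand side converges monotonically. This proves (10).

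Averaging (10) over the state and using (3), we obtain
$$
\mathbf E\,{\rm e}^{Q_h^\ell}=c_\ell\,\mathbf M\big({\rm e}^{\frac12\langle\zeta,P_0\zeta\rangle}\chi(\mathcal O^*\zeta)\big). \tag{11}
$$
As $\ell\to\infty$, the left-hand side increases to $\mathbf E\,{\rm e}^{Q_h}$. Also, $c_\ell^2\to\det(I+Lh(L))>0$ and $\kappa_\ell:=\|P_0^{1/2}h(L)\pi_\ell P_0^{1/2}\|\uparrow\kappa$.

Since $\chi(y)+\chi(-y)\ge2$ and $\zeta$ is symmetric, (11) is at least $c_\ell(1-\kappa_\ell)^{-1/2}$ if $\kappa_\ell<1$, and is infinite otherwise. This settles the case $\kappa\ge1$.

If $\kappa<1$, then (11) equals $c_\ell\det(I-P_0h(L)\pi_\ell)^{-1/2}\mathbf M\chi(y_\ell)$. Here $y_\ell$ is zero-mean Gaussian, with covariance $G_\ell$ given by
$$
x^{\rm T}G_\ell x=\max_{u\in{\rm ran}\,\pi_\ell}\big(2\langle u,\mathcal Ox\rangle-\langle u,(h(L)^{-1}-P_0)u\rangle\big),
$$
the maximum being over real $u$. Thus $G_\ell\uparrow G$, and ${\rm ran}\,G_\ell={\rm ran}\,G$ for large $\ell$. On this subspace the unnormalised Gaussian densities increase with $\ell$, and their normalising constants converge. Monotone convergence gives $\mathbf M\chi(y_\ell)\to\mathbf M\chi(y)$. The determinants converge by trace norm continuity, and (8) follows. ∎

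The proof uses only the form of (3). It therefore applies to any zero-mean Gaussian process with trace class covariance, with $P$ in place of $P_0$ and $\chi=1$. For $h=g$, we have $\det(I+Lg(L))^{-1}=\det\cosh L$. Hence, for such processes, $\Xi<\infty$ if and only if $\|P^{1/2}g(L)P^{1/2}\|<1$, in which case
$$
\Xi^{-2}=\det\big(\cosh L-Pg(L)\cosh L\big). \tag{12}
$$
For $\ker L=\{0\}$, this is the determinant formula of [6], [7].

## IV. CONTINUED FRACTIONS AND FINITE DETERMINANTS

Lambert's continued fraction for $g$ converges on the real line [11]. Its convergents are
$$
g_N(x):=\cfrac1{1+\cfrac{x^2}{3+\cfrac{x^2}{\ddots+\cfrac{x^2}{2N-1}}}},\qquad N=1,2,\ldots.
$$
Let $\nu:=[1,0,\ldots,0]^{\rm T}\in\mathbb R^N$ and $F_N:=\nu\nu^{\rm T}$. Let $S_N$ be the real antisymmetric tridiagonal matrix of order $N$ with $(S_N)_{k+1,k}=(4k^2-1)^{-1/2}$. Also, put
$$
\varepsilon_N(x):=\frac{x^{2N}}{(2N-1)!!\,(2N+1)!!}.
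$$

**Lemma 2.** *For real $x$, the convergents satisfy $g_N(x)=\nu^{\rm T}(I_N-xS_N)^{-1}\nu$, and*
$$
0<g_2\le g_4\le\dots\le g\le\dots\le g_3\le g_1=1, \tag{13}
$$
$$
{\rm e}^{-x^2}\varepsilon_N(x)\le|g_N(x)-g(x)|\le\varepsilon_N(x). \tag{14}
$$

*Proof.* The resolvent formula follows by taking successive Schur complements, starting from the last row. The denominator of $g_k$, divided by $(2k-1)!!$, satisfies
$$
b_{k+1}=b_k+\frac{x^2}{4k^2-1}b_{k-1},\qquad b_0=b_1=1 .
$$
Since $\sum_{k\ge1}(4k^2-1)^{-1}=\frac12$, we have $1\le b_k\le{\rm e}^{x^2/2}$. The standard identities for differences of convergents read
$$
g_N-g_{N+1}=\frac{(-1)^{N+1}\varepsilon_N}{b_Nb_{N+1}},\qquad g_N-g_{N+2}=\frac{(-1)^{N+1}\varepsilon_N}{b_Nb_{N+2}} .
$$
They imply (13). Therefore $|g_N-g_{N+2}|\le|g_N-g|\le|g_N-g_{N+1}|$, which gives (14). ∎

For $F,S\in\mathbb C^{N\times N}$ and $\Sigma\in\mathbb C^{n\times n}$, define the matrix of order $2nN$
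$$
\begin{bmatrix}\Phi_{11}&\Phi_{12}\\\Phi_{21}&\Phi_{22}\end{bmatrix}:=\exp\left(T\begin{bmatrix}A\otimes I_N&BB^{\rm T}\otimes F+iBJB^{\rm T}\otimes S\\-2\Pi\otimes I_N&-A^{\rm T}\otimes I_N\end{bmatrix}\right), \tag{15}
$$
along with
$$
Y(F,S,\Sigma):=\Phi_{21}(\Sigma\otimes F+i\Theta\otimes S)+\Phi_{22},\qquad d(F,S,\Sigma):={\rm e}^{NT{\rm Tr}A}\det Y(F,S,\Sigma). \tag{16}
$$
The next lemma is an instance of the semi-separable reduction [14], in the form needed here.

**Lemma 3.** *For all such $F,S,\Sigma$,*
$$
d(F,S,\Sigma)=\det\big(I-(P_0+\mathcal O\Sigma\mathcal O^*)\otimes F-L\otimes S\big). \tag{17}
$$

*Proof.* Write $a:=A\otimes I_N$ and $c:=C\otimes I_N$, and let $b$ be the upper right block in the exponent of (15), without the factor $T$. Let $V$ solve
$$
\dot V=aV+Va^{\rm T}+b,\qquad V(0)=\Sigma\otimes F+i\Theta\otimes S .
$$
By (4), the trace class operator $\mathcal G$ subtracted from $I$ in (17) has the continuous kernel $c\,{\rm e}^{(s-t)a}V(t)c$ for $s\ge t$, and $cV(s){\rm e}^{(t-s)a^{\rm T}}c$ for $s\le t$.

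For $z\in\mathbb C$, consider
$$
\dot U=aU+bY,\qquad\dot Y=-zc^2U-a^{\rm T}Y,\qquad U(0)=V(0),\quad Y(0)=I .
$$
For small $|z|$, the matrix $Y$ is nonsingular on $[0,T]$, and $R:=UY^{-1}$ satisfies $\dot R=aR+Ra^{\rm T}+b+zRc^2R$. Consequently,
$$
R(t)-V(t)=z\int_0^t{\rm e}^{(t-u)a}R(u)c^2R(u){\rm e}^{(t-u)a^{\rm T}}{\rm d}u. \tag{18}
$$
Let $\mathcal G_-$ and $\mathcal G_+$ be the Volterra operators with kernels $c\,{\rm e}^{(s-t)a}R(t)c$ for $s>t$ and $cR(s){\rm e}^{(t-s)a^{\rm T}}c$ for $s<t$, respectively. By (18), the kernel of $z\mathcal G_-\mathcal G_+$ is that of $\mathcal G$ with $R-V$ in place of $V$. Hence
$$
I-z\mathcal G=(I-z\mathcal G_-)(I-z\mathcal G_+).
$$
Each Volterra factor has regularised determinant $\det_2$ equal to one. The product rule for $\det_2$ [16, Ch. 9] gives
$$
\det(I-z\mathcal G)={\rm e}^{-z{\rm Tr}\,\mathcal G-z^2{\rm Tr}(\mathcal G_-\mathcal G_+)}=\exp\Big(-z\int_0^T{\rm Tr}(c^2R)\,{\rm d}t\Big)={\rm e}^{T{\rm Tr}\,a}\det Y(T).
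$$
The last equality is Liouville's formula. The first and last expressions are entire in $z$, so they also agree at $z=1$, which is (17). ∎

## V. TWO-SIDED STATE-SPACE BOUNDS

Using (15), (16), define the scalar functions
$$
\alpha_N(s):=d(0,S_N-sF_N,0),\qquad\beta_N(s):=d(sF_N,S_N,0).
$$
If either has a zero in $[0,1]$, put $\Xi_N:=+\infty$. Otherwise, put
$$
G_N:=-(I_n\otimes\nu^{\rm T})\,Y^{-1}\Phi_{21}\,(I_n\otimes\nu), \tag{19}
$$
with $Y$ and $\Phi_{21}$ evaluated at $(F,S,\Sigma)=(F_N,S_N,0)$, and
$$
\Xi_N:=\sqrt{\frac{\alpha_N(1)}{\beta_N(1)}}\;\mathbf M\chi(y),\qquad y\sim\mathcal N(0,G_N). \tag{20}
$$
The proof below shows that the ratio is positive and that $G_N$ is real, symmetric and positive semi-definite.

**Theorem 1.** *Consider the OQHO (1) with vacuum input fields and any initial state $\varpi$, and let $\Pi\succeq0$ and $T>0$.*

*(a) The following inequalities hold in $[1,+\infty]$:*
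$$
\Xi_2\le\Xi_4\le\dots\le\Xi\le\dots\le\Xi_3\le\Xi_1 .
$$
*Moreover, $\Xi_{2k}\to\Xi$ as $k\to\infty$.*

*(b) Suppose $\Xi(\theta)<\infty$ for some $\theta>1$, and put $\eta_N:=2{\rm e}^{2r}\varepsilon_N(r)$. For every $N$ with $\eta_N\le\theta-1$ and $r\eta_N\le1$, and hence for all large $N$, the value $\Xi_N$ is finite and*
$$
r{\rm e}^{-r^2}\varepsilon_N(r)\le|\ln\Xi_N-\ln\Xi|\le\frac{2{\rm e}^{2r}\ln\Xi(\theta)}{\theta-1}\,\varepsilon_N(r). \tag{21}
$$

*(c) Suppose $\varpi$ is zero-mean Gaussian with real covariance matrix $\Sigma$. Then $\Xi_N$ is finite if and only if neither $\alpha_N(s)$ nor $d(sF_N,S_N,\Sigma)$ vanishes for $s\in[0,1]$, in which case*
$$
\Xi_N=\sqrt{\frac{d(0,S_N-F_N,0)}{d(F_N,S_N,\Sigma)}}. \tag{22}
$$
*Furthermore, the hypothesis of (b) is equivalent to $\Xi<\infty$, and also to the finiteness of $\Xi_N$ for some odd $N$.*

*Proof.* The operator $L\otimes S_N$ is skew-adjoint, so $\Delta:=\det(I-L\otimes S_N)\ne0$. Since $F_N=\nu\nu^{\rm T}$, Lemma 2 implies that, for any trace class operator $\mathcal U$,
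$$
\det(I-\mathcal U\otimes F_N-L\otimes S_N)=\Delta\det(I-\mathcal Ug_N(L)).
$$
In combination with Lemma 3, this gives
$$
\begin{aligned}
\alpha_N(s)&=\Delta\det(I+sLg_N(L)),\\
d(sF_N,S_N,\Sigma)&=\Delta\det\big(I-s(P_0+\mathcal O\Sigma\mathcal O^*)g_N(L)\big).
\end{aligned} \tag{23}
$$
The spectrum of $Lg_N(L)$ is symmetric about the origin. Thus $\alpha_N$ has no zero in $[0,1]$ exactly when $g_N$ is admissible. Similarly, $\beta_N$ has no zero there exactly when $\|P_0^{1/2}g_N(L)P_0^{1/2}\|<1$.

Suppose both conditions hold. For any $\Sigma\in\mathbb C^{n\times n}$, the ratio $d(F_N,S_N,\Sigma)/\beta_N(1)$ equals $\det(I_n-\Sigma G_N)$ by (16) and (19). By (23), it also equals $\det(I_n-\Sigma G)$, where $G$ is the matrix (9) for $h=g_N$. Comparing the terms linear in $\Sigma$ yields $G_N=G$. Lemma 1 now shows that
$$
\Xi_N=\begin{cases}\mathbf E\,{\rm e}^{Q_{g_N}}&\text{if $g_N$ is admissible},\\+\infty&\text{otherwise}.\end{cases} \tag{24}
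$$
A positive even continuous function lying below an admissible one is admissible. The inequalities in (a) therefore follow from (7), (13) and (24).

Now let $r\eta_N\le1$, so that $r\varepsilon_N(r)\le\frac12{\rm e}^{-2r}$. By (14) and $1-\tanh r\ge{\rm e}^{-2r}$, both $xg_N(x)$ and $\tanh x$ lie in $[0,1-\frac12{\rm e}^{-2r}]$ for $0\le x\le r$. In particular, $g_N$ is admissible. On this interval the derivative of ${\rm artanh}$ is at most $2{\rm e}^{2r}$, whence
$$
|{\rm artanh}(xg_N(x))-x|\le\eta_Nx .
$$
Since $g_N(0)=1$, it follows that $(1-\eta_N)Q\le Q_{g_N}\le(1+\eta_N)Q$ on the joint spectrum. Thus
$$
\Xi(1-\eta_N)\le\Xi_N\le\Xi(1+\eta_N). \tag{25}
$$
As $\eta_N\to0$, monotone convergence gives $\Xi(1-\eta_N)\to\Xi$. This completes (a).

Under the hypothesis of (b), the function $\phi:=\ln\Xi(\cdot)$ is finite and convex on $(-\infty,\theta]$, with $\phi(1)\ge0$. Hence
$$
\phi(1)-\phi(1-\eta_N)\le\phi(1+\eta_N)-\phi(1)\le\frac{\eta_N\,\phi(\theta)}{\theta-1},
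$$
and (25) gives the upper bound in (21).

The lower bound is trivial if $r=0$. Otherwise, $r=\omega_k$ for some $k$. All terms of $Q_{g_N}-Q$ have the same sign by (13). Since $2\hat n_k+1\ge1$, the $k$th term has modulus at least
$$
|{\rm artanh}(rg_N(r))-r|\ge r|g_N(r)-g(r)|\ge r{\rm e}^{-r^2}\varepsilon_N(r).
$$
Exponentiating and averaging proves the lower bound.

For (c), apply Lemma 1 with $P$ in place of $P_0$ and $\chi=1$. Together with (23) and (24), this gives the finiteness criterion and (22). The condition for $\Xi(\theta)<\infty$ is $\|P^{1/2}h(L)P^{1/2}\|<1$ with $h(x)=\tanh(\theta x)/x$, and it is open in $\theta$. So $\Xi<\infty$ implies the hypothesis of (b), which implies $\Xi_N<\infty$ for large odd $N$. The latter implies $\Xi<\infty$ by (a). ∎

For fixed $r>0$, Stirling's formula gives $\varepsilon_N(r)=\exp(-2N\ln N+O(N))$. Thus (21) determines the exact rate of convergence. When $r=0$, every $\Xi_N$ equals $\Xi$. In any case, two consecutive values $\Xi_N$, $\Xi_{N+1}$ enclose $\Xi$ without any knowledge of $r$ or $\theta$.

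The estimate can be made uniform in the horizon. Let $A$ be Hurwitz, let the state be invariant, and suppose that
$$
\gamma:=2\sup_{\lambda\in\mathbb R}\|\sqrt\Pi(i\lambda I_n-A)^{-1}B\|^2<1 .
$$
Then $r\le\|P\|\le\gamma$ by (5) and Plancherel's theorem. For $\theta>1$ with $\theta\gamma<1$, Lemma 1 and $\tanh(\theta x)/x\le\theta$ give
$$
\ln\Xi(\theta)\le-\tfrac12\ln\det(I-\theta P)\le\frac{\theta T\,{\rm Tr}(\Pi\Sigma)}{1-\theta\gamma}.
$$
Hence $T^{-1}|\ln\Xi_N-\ln\Xi|=O(\varepsilon_N(\gamma))$ as $N\to\infty$, uniformly in $T>0$.

The integral in (20) is explicit for some non-Gaussian states. For one mode with $\Theta=\mathbf J$ in the single-photon state, $\chi(y)=(1+|y|^2){\rm e}^{|y|^2/2}$. If $G_N\prec I_2$, then
$$
\mathbf M\chi(y)=\frac{1+{\rm Tr}\big(G_N(I_2-G_N)^{-1}\big)}{\sqrt{\det(I_2-G_N)}}.
$$

## VI. TRUNCATION ERROR OF THE KARHUNEN-LOEVE EXPANSION

We now return to the setting of [1], where $A$ is Hurwitz and the OQHO is in its invariant state. Let $\mathcal K$ be the integral operator on $[0,T]$ with kernel $\mathbf E(X(s)X(t)^{\rm T})$. Denote its eigenvalues by $\mu_0\ge\mu_1\ge\dots$ and its orthonormal eigenfunctions by $f_k$.

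The first $M$ terms of the QKL expansion in [1, Theorem 3] form a zero-mean Gaussian process with covariance operator $\sum_{k<M}\mu_kf_kf_k^*$. Let $\Xi_M^{\rm KL}$ be its QEF. This is the quantity evaluated in [1, Theorem 4].

**Theorem 2.** *Suppose $A$ is Hurwitz, the OQHO is in its invariant state, and $\Xi<\infty$. Then $\Xi_M^{\rm KL}$ is finite for all large $M$, and*
$$
\lim_{M\to\infty}M\big(\ln\Xi-\ln\Xi_M^{\rm KL}\big)=\frac{T^2}{\pi^2}\,{\rm Tr}D\;{\rm Tr}(\Pi D),\qquad D:=\sqrt{B\Omega B^{\rm T}}. \tag{26}
$$
*The limit is positive if and only if $\Pi B\ne0$.*

*Proof.* We first show that
$$
\tau_M:=\sum_{k\ge M}\mu_k\langle f_k,\Pi f_k\rangle
$$
has the asymptotics (26). For small real $z$, put $\Gamma_z:=\sqrt{I_n+z\Pi}$. Let $t_M(z)$ be the sum of all but the $M$ largest eigenvalues of $\Gamma_z\mathcal K\Gamma_z$.

Up to an operator of rank at most $n$, we have $\mathcal K=\mathcal VD^2\mathcal V^*$. Also, $\mathcal V=\mathcal J+\mathcal VA\mathcal J$, where $\mathcal J$ is integration from $0$. The singular values of scalar integration are $T/(\pi(k+\frac12))$. Counting their products with the singular values of $\Gamma_zD$ shows that the $k$th singular value of $\Gamma_z\mathcal JD$ is asymptotic to
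$$
\frac{T\sigma(z)}{\pi k},\qquad\sigma(z):={\rm Tr}\sqrt{D(I_n+z\Pi)D}.
$$
The singular values of $\mathcal V=(I+\mathcal VA)\mathcal J$ are $O(k^{-1})$, so those of $\mathcal VA\mathcal J$ are $O(k^{-2})$.

By Ky Fan's theorem [17, Ch. II], a perturbation with singular values $o(k^{-1})$ does not change asymptotics of the form ${\rm const}/k$. A finite-rank perturbation only shifts indices by a bounded amount. The eigenvalues of $\Gamma_z\mathcal K\Gamma_z$ are therefore asymptotic to $(T\sigma(z)/(\pi k))^2$, and
$$
Mt_M(z)\to(T\sigma(z)/\pi)^2. \tag{27}
$$

These are also the eigenvalues of $\mathcal K^{1/2}(I+z\Pi)\mathcal K^{1/2}$. The maximum principle for the sum of the $M$ largest eigenvalues, tested on $f_0,\ldots,f_{M-1}$, gives
$$
t_M(z)\le t_M(0)+z\tau_M .
$$
On restricting to the range of $D$, we see that $\sigma$ is differentiable at zero, with $\sigma(0)={\rm Tr}D$ and $\sigma'(0)=\frac12{\rm Tr}(\Pi D)$. Use the last inequality and (27) for both signs of $z$, and then let $z\to0$. This yields
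$$
M\tau_M\to\frac{T^2}{\pi^2}(\sigma^2)'(0)=\frac{T^2}{\pi^2}\,{\rm Tr}D\;{\rm Tr}(\Pi D). \tag{28}
$$

It remains to relate $\tau_M$ to the QEF. We have $P+L=C\mathcal KC$. The truncation subtracts from $P$ and $L$ the operators
$$
\delta P=\tfrac12(\mathcal R_M+\overline{\mathcal R_M}),\qquad\delta L=\tfrac12(\mathcal R_M-\overline{\mathcal R_M}),\qquad\mathcal R_M:=\sum_{k\ge M}\mu_k(Cf_k)(Cf_k)^* .
$$
Their trace norms are $O(t_M(0))=O(1/M)$. The finiteness condition preceding (12) is open in $(P,L)$, so $\Xi^{\rm KL}_M<\infty$ for large $M$.

By (12), $2\ln\Xi=-\ln\det(I-\mathcal Y)$, where
$$
\mathcal Y:=P+P(g(L)\cosh L-I)-(\cosh L-I).
$$
This is an everywhere convergent power series in the trace norm, and all its terms except $P$ have degree at least two. Moreover, $(I-\mathcal Y)^{-1}-I$ is compact. Differentiation of the log-determinant therefore gives compact operators $\mathcal A,\mathcal B$, independent of $M$, such that
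$$
2(\ln\Xi-\ln\Xi^{\rm KL}_M)={\rm Tr}\,\delta P+{\rm Tr}(\mathcal A\,\delta P)+{\rm Tr}(\mathcal B\,\delta L)+O(M^{-2}).
$$
The first term is $2\tau_M$. The sequences $f_k$ and $\overline{f_k}$ tend weakly to zero, so their diagonal matrix elements for any compact operator tend to zero. The next two terms are thus $o(t_M(0))=o(1/M)$, and (28) proves (26).

Finally, ${\rm Tr}(\Pi D)=0$ is equivalent to $\Pi B\Omega B^{\rm T}=0$. On taking real parts, this is seen to be equivalent to $\Pi B=0$. If $\Pi B\ne0$, then also ${\rm Tr}D>0$. ∎

## VII. OPTIMALITY OF THE ORDER

The matrices $F_N$, $S_N$ in (22) do not depend on the system, and one may ask whether a different choice converges substantially faster.

Let $\mathfrak S$ be the class of problems (1), (2) with $n=2$, Hurwitz $A$, the invariant state, $r\le1$ and $\Xi(1.05)\le10$. A *scheme of order $N$* consists of fixed matrices $F,S\in\mathbb C^{N\times N}$ and an arbitrary complex-valued function $c=c(A,\Theta,\Pi,T)$. It approximates $\Xi^{-2}$ by $c\,d(F,S,\Sigma)$. Its worst-case error is
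$$
\delta:=\sup_{\mathfrak S}\big|c\,d(F,S,\Sigma)\,\Xi^2-1\big| .
$$
Formula (22) is such a scheme, with $c=1/\alpha_N(1)$, because $BJB^{\rm T}$ is determined by $A$ and $\Theta$. Let $\delta_N$ be the infimum of $\delta$ over all schemes of order $N$.

We will use the theorem of Braess [18] that the error of best uniform approximation of ${\rm e}^x$ on $[-1,1]$ by real rational functions of type $(k,k)$ is
$$
\frac{(k!)^2}{2^{2k}(2k)!\,(2k+1)!}\,(1+o(1)),\qquad k\to\infty. \tag{29}
$$

**Theorem 3.** *As $N\to\infty$,*
$$
{\rm e}^{-8N\ln N-O(N)}\le\delta_N\le{\rm e}^{-2N\ln N+O(N)},
$$
*and the scheme (22) satisfies the upper bound. Hence the least order of a scheme with worst-case error at most $\epsilon$ on $\mathfrak S$ lies between two positive constant multiples of $\ln\frac1\epsilon/\ln\ln\frac1\epsilon$ as $\epsilon\to0$.*

*Proof.* The upper bound follows from (21) with $\theta=1.05$.

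For the lower bound, consider a scheme with $\delta<\frac12$. Take $0<T\le1$, $\lambda>0$, $p\in\{1,\frac54\}$, $m=4$ and
$$
\Theta=\mathbf J,\qquad\Pi=\tfrac12I_2,\qquad A=-\lambda I_2,\qquad B=\sqrt{2\lambda}\begin{bmatrix}1&\sqrt{p-1}&0&0\\0&0&1&0\end{bmatrix}.
$$
Then (1) holds, and the invariant covariance matrix is $\Sigma_p={\rm diag}(p,1)$. Also, $P=\mathcal E_\lambda\otimes\Sigma_p$ and $L=i\mathcal E_\lambda\otimes\mathbf J$, where $\mathcal E_\lambda$ has the kernel ${\rm e}^{-\lambda|s-t|}$. In particular, $r\le T\le1$.

The operator $\mathcal E_\lambda\succeq0$ has trace $T$. As $\lambda\to0$, it converges in norm to a rank-one operator with eigenvalue $T$, and hence converges in trace norm. For $0<\theta\le1.05$, we have $p\tanh(\theta T)<1$, and Lemma 1 gives
$$
\Xi(\theta)^{-2}\to{\rm e}^{-\theta T}\big(\cosh(\theta T)-p\sinh(\theta T)\big). \tag{30}
$$
The limit of $\Xi(1.05)$ is less than $9$. For each $T$, both problems therefore belong to $\mathfrak S$ when $\lambda$ is small. By (17),
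$$
d(F,S,\Sigma_p)\to q_p(T):=\det\big(I_{2N}-T(\Sigma_p\otimes F+i\mathbf J\otimes S)\big).
$$
This is a polynomial in $T$ of degree at most $2N$, with $q_p(0)=1$.

The factor $c$ is the same for the two values of $p$. Hence the ratio of the two determinants equals the ratio of the two values of $\Xi^{-2}$, with relative error at most $2\delta/(1-\delta)\le4\delta$. By (30), the latter ratio tends to $(9-{\rm e}^{2T})/8\in(0,1]$. Thus
$$
\Big|\frac{q_{5/4}(T)}{q_1(T)}-\frac{9-{\rm e}^{2T}}8\Big|\le4\delta
$$
wherever $q_1(T)\ne0$. The rational function on the left is therefore bounded, so it has no poles in $[0,1]$, and the inequality extends to the whole interval.

With $x=2T-1$, the function ${\rm e}^{-1}\big(9-8\,{\rm Re}(q_{5/4}/q_1)\big)$ is real rational of type $(4N,4N)$. It approximates ${\rm e}^x$ on $[-1,1]$ to within $32\delta/{\rm e}$. Applying (29) with $k=4N$ and Stirling's formula gives the lower bound. ∎

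## VIII. CONCLUSION

For an OQHO with vacuum inputs and an arbitrary initial state, the finite-horizon QEF has been enclosed between nested bounds computed from matrix exponentials and one $n$-dimensional Gaussian integral. For zero-mean Gaussian states, the bounds are square roots of ratios of finite determinants, and they also characterise finiteness of the QEF. They converge superexponentially whenever the QEF is finite at a slightly larger risk sensitivity. The QKL truncation of [1], in comparison, converges to a finite QEF at the exact rate $1/M$ when $\Pi B\neq0$.

The optimality statement concerns only the schemes of Section VII and leaves a factor of four in the exponent. The conditioning of (15) in floating-point arithmetic has not been considered.
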